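# A Short Proof of Optimal Discrimination Between Two Pure States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Katz, Samorodnitsky and Kochman determined the best measurement for discriminating two pure states when the objective is a non-decreasing convex or concave function of the Bhattacharyya parameter of the posterior. In the convex case it is the minimum-error projection. In the concave case, if the prior is not too skewed, it is the three-outcome unambiguous measurement. We give a shorter proof of this theorem at full strength. The lower bound is theirs. For achievability, we write down the desired posterior distribution and obtain the measurement from the equality of two Gram matrices. No measurement is parametrized or optimized, and neither classical solution is assumed. We also give short proofs of their two companion results: the relative convexity of binary Rényi entropies, and the optimality of Dolinar-type receivers. The latter is proved for continuous waveforms and continuous-time control, with corrected constants and with the same skewness condition in the concave case.

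## I. Introduction

Telling two non-orthogonal states apart is a basic task of quantum detection; see [2] for a survey. Let the states be $|s_0\rangle$ and $|s_1\rangle$, with priors $(1-\pi,\pi)$ and $\pi\le 1/2$. Helstrom [3] found the projection that minimizes the error probability, and Levitin [4] proved that it also maximizes the mutual information. The probability of an inconclusive result in error-free discrimination was minimized in [5] for equal priors and in [6] for general ones.

Katz, Samorodnitsky and Kochman [1] placed these results in one framework. A measurement produces a random posterior probability $P$ of the state $|s_1\rangle$, and the goal is to minimize $E[g(P)]$ for an objective $g$. They compare $g$ with the Bhattacharyya parameter

$$b(p)=\sqrt{p(1-p)} .$$

Their main result, Theorem 2 below, says that two *extremal backward channels* cover all objectives that are convex or concave relative to $b$. In the convex case the optimal posterior takes two values $p$ and $1-p$. In the concave case, provided that $\pi/(1-\pi)\ge|\langle s_0|s_1\rangle|^2$, it takes the values $0$, $1$ and $1/2$.

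The lower bound in [1] follows quickly from the Cauchy–Schwarz and Jensen inequalities, and we keep it. Most of the work there goes into achievability. The authors introduce a class of "eligible" measurements for which Cauchy–Schwarz is tight. They then derive the minimum-error projection by a trigonometric optimization, and the unambiguous measurement by an optimization under an eigenvalue constraint. Finally, they check that each has the required posteriors and meets the bound [1, Prop. 3 and App. A].

We replace all of these steps by one observation. Suppose that a candidate posterior distribution has the right mean and meets the Bhattacharyya bound with equality. Then the square roots of its joint probabilities form two vectors with the same Gram matrix as the prior-weighted states. These vectors are therefore the states themselves, written in other coordinates, and reading the coordinate is the desired measurement. For each extremal channel, it remains only to check two linear equations.

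The tool is standard. Isometric embeddings are a familiar route to the unambiguous measurement [6], [7, Sec. 5.2.2]. The same principle underlies the classification of ensembles in [8] and the description of fidelity in [9]. Closest to our lemma is the description of qubit measurements through their posteriors in [10], which is used there for full-rank states. Our contribution is the resulting proof, in which the backward channel is chosen first and both optimal measurements follow from it.

The paper [1] contains two further theorems, and we shorten their proofs as well. Neither is needed for the main result. The first orders the binary Rényi entropies by relative convexity. Its proof in [1] establishes the positivity of an infinite family of polynomials, whereas ours uses the monotonicity of a weighted average. The second concerns receivers of the type introduced by Dolinar [11]. There, a likelihood identity replaces the local optimization of [1].

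## II. Mathematical Background

### A. Admissible Objective Functions

**Definition 1.** Let $g=\phi\circ b$, where $\phi:[0,1/2]\to[0,\infty)$ is non-decreasing and $\phi(0)=0$. The objective $g$ is *convex-admissible* if $\phi$ is convex, and *concave-admissible* if $\phi$ is concave.

These are the classes of [1]. Continuity of $\phi$ at the endpoints is not assumed.

### B. Convexity Bounds

**Proposition 1.** Let $P$ be a random variable in $[0,1]$ with $E[b(P)]\ge c\ge 0$.

1. If $g$ is convex-admissible, then $E[g(P)]\ge\phi(c)$.
2. If $g$ is concave-admissible, then $E[g(P)]\ge 2c\,g(1/2)$.

*Proof.* In the convex case, $E[\phi(b(P))]\ge\phi(E[b(P)])\ge\phi(c)$. In the concave case $\phi$ lies above its chord, so $g(p)\ge 2b(p)g(1/2)$; take expectations. ∎

### C. Examples

The error probability $e(p)=\min(p,1-p)=\frac12\big(1-\sqrt{1-4b(p)^2}\big)$ is convex-admissible. The ambiguity $a(p)=\mathbb 1\{b(p)>0\}$ is concave-admissible.

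The binary Rényi entropies are

$$h_\alpha(p)=\frac{\log\left(p^\alpha+(1-p)^\alpha\right)}{1-\alpha},$$

completed by $h_0=a$, the Shannon entropy $h_1$, and $h_\infty=-\log(1-e(p))$. Logarithms are natural.

**Theorem 1** ([1, Thm. 1]). If $0\le\beta\le\alpha\le\infty$, then $h_\beta$ is a concave non-decreasing function of $h_\alpha$.

**Corollary 1.** The entropy $h_\alpha$ is convex-admissible for $\alpha\ge1$ and concave-admissible for $\alpha\le1/2$.

Both are proved in the Appendix. The corollary is also known in entanglement theory, where $2b$ is the concurrence [12], [13]. In [13] the convex range is extended to $\alpha\ge(\sqrt7-1)/2$.

## III. Pure States

Let $X$ be binary with $\Pr(X=1)=\pi\le1/2$. We receive the unit vector $|s_X\rangle$ of a complex Hilbert space. Absorb the prior into the states by setting

$$u_0=\sqrt{1-\pi}\,|s_0\rangle,\qquad u_1=\sqrt{\pi}\,|s_1\rangle .$$

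Choose the global phase of $|s_1\rangle$ so that $\langle s_0|s_1\rangle\ge0$. Then

$$\|u_0\|^2=1-\pi,\qquad \|u_1\|^2=\pi,\qquad \langle u_0|u_1\rangle=b^*:=b(\pi)\,|\langle s_0|s_1\rangle| . \tag{1}$$

A measurement is a POVM, that is, a family of positive semidefinite operators $E_0,\dots,E_{J-1}$ that sum to the identity. The outcome probabilities $q_j$ and the posteriors $p_j$ are given by

$$\langle u_0|E_j|u_0\rangle=q_j(1-p_j),\qquad \langle u_1|E_j|u_1\rangle=q_jp_j . \tag{2}$$

When $q_j=0$, any value of $p_j$ is allowed. We call $(q_j,p_j)_j$ the *backward channel* of the measurement. Let $\bar g^*$ be the infimum of $\sum_j q_jg(p_j)$ over all POVMs. As in [1], the problem is *not too skewed* if

$$\frac{\pi}{1-\pi}\ge|\langle s_0|s_1\rangle|^2 .$$

**Theorem 2** ([1, Thm. 2]).

1. If $g$ is convex-admissible, then $\bar g^*=g(p)$, where $b(p)=b^*$. A two-outcome projective measurement with $p_0+p_1=1$ attains this value.
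2. If $g$ is concave-admissible and the problem is not too skewed, then $\bar g^*=2b^*g(1/2)$. A three-outcome measurement with $(p_0,p_1,p_2)=(0,1,1/2)$ attains this value.

We use one lemma. Its first part is the familiar bound of the Bhattacharyya coefficient by the overlap [14], [1, Lemma 1].

**Lemma 1.**

(a) Every measurement satisfies $\sum_jq_jb(p_j)\ge b^*$.

(b) Let $(q_j)$ be a probability vector of length $J$, and let $p_j\in[0,1]$ satisfy

$$\sum_jq_jp_j=\pi,\qquad \sum_jq_jb(p_j)=b^* . \tag{3}$$

Then $(q_j,p_j)_j$ is the backward channel of some measurement. If $J=2$ and $u_0,u_1$ are linearly independent, this measurement can be taken projective.

*Proof.* (a) By (2) and Cauchy–Schwarz,

$$\sum_jq_jb(p_j)=\sum_j\|E_j^{1/2}u_0\|\,\|E_j^{1/2}u_1\|\ \ge\ \Big|\sum_j\langle u_0|E_j|u_1\rangle\Big|=b^* .$$

(b) In $\mathbb C^J$, put

$$w_0=\sum_j\sqrt{q_j(1-p_j)}\,|j\rangle,\qquad w_1=\sum_j\sqrt{q_jp_j}\,|j\rangle .$$

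By (3), these vectors have the squared norms and the inner product listed in (1). Hence $u_i\mapsto w_i$ extends to a linear isometry $V$ from $S=\operatorname{span}\{u_0,u_1\}$ into $\mathbb C^J$. The operators $E_j=V^\dagger|j\rangle\langle j|V$ form a POVM on $S$, and $\langle u_i|E_j|u_i\rangle=|\langle j|w_i\rangle|^2$, which is (2). If $\dim S=J=2$, then $V$ is unitary and the $E_j$ are projectors. To extend the measurement to the whole space, add the projector onto $S^\perp$ to $E_0$. ∎

*Proof of Theorem 2.* Lemma 1(a) and Proposition 1 give both lower bounds. We now attain them.

*Convex case.* Let $p\le1/2$ solve $b(p)=b^*$. If $u_0,u_1$ are linearly dependent, then $p=\pi$ and the trivial measurement $\{I,0\}$ suffices. Otherwise $b^*<b(\pi)$, so $p<\pi<1-p$. Take

$$(p_0,p_1)=(p,\,1-p),$$

with the weights $(q_0,q_1)$ that average these two points to $\pi$. Both points have $b=b^*$, so (3) holds. Lemma 1(b) gives a projective measurement of cost $g(p)$.

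*Concave case.* The skewness condition gives $b^*\le\pi\le 1-\pi$, so we may take

$$(p_0,p_1,p_2)=\big(0,\,1,\,\tfrac12\big),\qquad (q_0,q_1,q_2)=(1-\pi-b^*,\ \pi-b^*,\ 2b^*).$$

Then $\sum_jq_jp_j=(\pi-b^*)+b^*=\pi$ and $\sum_jq_jb(p_j)=b^*$. Lemma 1(b) gives a measurement of cost $2b^*g(1/2)$. ∎

The two measurements do not depend on $g$. Taking $g=e$ identifies the first as a minimum-error measurement and proves Helstrom's formula. Taking $g=h_1$ gives Levitin's theorem. Taking $g=a$ identifies the second as an optimal unambiguous measurement, with inconclusive probability $2b^*$. The classical results are thus consequences of the proof.

The proof also explains the skewness condition. On $\{0,1/2,1\}$ we have $b(p)\le p$. By Lemma 1(a), a measurement with these posteriors can exist only if $b^*\le\pi$.

## IV. Coherent States: Dolinar-Type Receivers

Now let the states be coherent pulses with continuous complex waveforms $s_0(t),s_1(t)$ on $[0,T]$, and let $0<\pi\le1/2$. Write

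$$d=s_1-s_0,\qquad \Delta(t)=\int_0^t|d|^2,\qquad \Lambda=\log\frac{1-\pi}{\pi},\qquad b^*(t)=b(\pi)e^{-\Delta(t)/2}.$$

The overlap of the pulses has modulus $e^{-\Delta(T)/2}$. Thus $b^*(T)$ is the $b^*$ of Section III, and the problem is not too skewed exactly when $\Delta(T)\ge\Lambda$.

The receiver adds a local signal $\ell(t)$ to the pulse and counts photons. Given $X=i$, the arrival rate is $\lambda_i=|s_i+\ell|^2$. A *strategy* chooses $\ell(t)$ measurably from $t$ and the earlier arrivals, and almost surely produces finitely many arrivals. Let $P$ be the posterior at time $T$, and let $\bar g^*(T)$ be the infimum of $E[g(P)]$ over all strategies.

We use the standard likelihood formula [15, Sec. 7.2]. If a counting process with causal rate $\lambda$ almost surely has finitely many arrivals, as it does when $\lambda$ is bounded, then its record $t_1<\dots<t_n$ has probability density

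$$L[\lambda]=\prod_{k=1}^n\lambda(t_k)\,\exp\Big(-\int_0^T\lambda\Big). \tag{4}$$

The reference measure is Lebesgue measure for each $n\ge1$, with unit mass on the empty record. Put $L_i=L[\lambda_i]$.

Two kinds of strategy will be used.

**Dolinar's strategy** [11], [16]. Suppose that $\pi<1/2$, and let $p(t)\le\pi$ solve $b(p(t))=b^*(t)$. Let $r(t)$ equal $p(t)$ after an even number of arrivals and $1-p(t)$ after an odd number. Use

$$\ell=\frac{r s_1-(1-r)s_0}{1-2r}. \tag{5}$$

For $\pi=1/2$, use the signal designed for the prior $1/2-\delta$.

**Cancelling strategies** [1], [17]. Follow a fixed schedule with $\ell(t)\in\{-s_0(t),-s_1(t)\}$. The *one-switch* schedule cancels $s_1$ until $\Delta(t)=(\Delta(T)+\Lambda)/2$, and $s_0$ afterwards. The *alternating* schedule of [1] does not depend on $T$. It cancels $s_1$ until $\Delta(t)=\Lambda$, and then switches every $\tau$ time units.

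**Theorem 3** (cf. [1, Thm. 3]).

1. If $g$ is convex-admissible, then $\bar g^*(T)=g(p)$, where $b(p)=b^*(T)$. Dolinar's strategy attains this value for $\pi<1/2$, and approaches it as $\delta\to0$ for $\pi=1/2$.
2. If $g$ is concave-admissible and $\Delta(T)\ge\Lambda$, then $\bar g^*(T)=2b^*(T)g(1/2)$. The one-switch schedule attains this value, and the alternating schedule approaches it as $\tau\to0$.

This statement corrects three misprints in the arXiv version of [1]. There the exponent in $b^*(T)$ lacks the factor $1/2$, the skewness condition is reversed, and the two weights in (5) are interchanged. Also, our cancelling signal follows the waveform between switches rather than being held constant. This matters for objectives such as $a$ that jump at $0$, because imperfect cancellation does not give certainty.

The converse rests on a form of the classical Hellinger identity for counting processes. As in [1], no quantum argument is needed.

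**Lemma 2.** Every strategy satisfies $E[b(P)]\ge b^*(T)$.

*Proof.* Bayes' rule gives $E[b(P)]=b(\pi)\int\sqrt{L_0L_1}$. The triangle inequality gives $|\sqrt{\lambda_1}-\sqrt{\lambda_0}|\le|d|$. For bounded $\ell$, (4) therefore yields

$$\sqrt{L_0L_1}=L\big[\sqrt{\lambda_0\lambda_1}\,\big]\exp\Big(-\frac12\int_0^T\big(\sqrt{\lambda_1}-\sqrt{\lambda_0}\big)^2\Big)\ \ge\ L\big[\sqrt{\lambda_0\lambda_1}\,\big]\,e^{-\Delta(T)/2}.$$

The density on the right integrates to one, which proves the claim.

For unbounded $\ell$, apply this to $\ell\,\mathbb 1\{|\ell|\le M\}$. As $M\to\infty$, its densities converge to $L_i$ wherever $L_i>0$. By Scheffé's lemma they converge in $L^1$, and the bound passes to the limit. ∎

*Proof of Theorem 3.* Lemma 2 and Proposition 1 give the lower bounds.

*Convex case.* Let $\pi<1/2$. From (5),

$$\lambda_0=\frac{r^2|d|^2}{(1-2r)^2},\qquad \lambda_1=\frac{(1-r)^2|d|^2}{(1-2r)^2},\qquad \lambda_1-\lambda_0=\frac{|d|^2}{1-2r}.$$

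We claim that $r$ is the running posterior. By (4), the posterior odds are multiplied by $\lambda_1/\lambda_0$ at an arrival, and their logarithm has derivative $-(\lambda_1-\lambda_0)$ between arrivals.

The odds $r/(1-r)$ start at the prior odds and obey the same two rules. At an arrival they are inverted, that is, multiplied by $(1-r)^2/r^2=\lambda_1/\lambda_0$. Between arrivals, differentiating $r(1-r)=b(\pi)^2e^{-\Delta}$ gives

$$\Big(\log\frac r{1-r}\Big)'=\frac{r'}{r(1-r)}=-\frac{|d|^2}{1-2r}.$$

Hence $P\in\{p(T),1-p(T)\}$ almost surely, and the cost is $g(p(T))$.

For $\pi=1/2$, the true odds differ from the designed ones by a constant factor that tends to $1$ as $\delta\to0$. The two values of $P$ therefore tend to the two roots of $b(p)=b^*(T)$. If $\Delta(T)>0$, then $g$ is continuous at these roots, since a convex $\phi$ is continuous on $(0,1/2)$. If $\Delta(T)=0$, there is nothing to prove.

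*Concave case.* Under a cancelling strategy an arrival reveals $X$, so it costs nothing. Let $D_i$ be the integral of $|d|^2$ over the times at which $s_i$ is cancelled. Then

$$\Pr(X=0,\text{ no arrival})=(1-\pi)e^{-D_1},\qquad \Pr(X=1,\text{ no arrival})=\pi e^{-D_0}.$$

The geometric mean of these two numbers is $b^*(T)$, and they are equal when $D_1-D_0=\Lambda$. The one-switch schedule has this property. Its no-arrival event thus has probability $2b^*(T)$ and posterior $1/2$, as required.

For the alternating schedule, $D_1-D_0\to\Lambda$ by uniform continuity of $|d|^2$. The cost converges because $2b(p)g(1/2)\le g(p)\le g(1/2)$ makes $g$ continuous at $1/2$. ∎

In [1], Dolinar's signal is held fixed over epochs of length $\tau$, and the receiver records only which epochs contain an arrival. This version has the same limiting cost as $\tau=T/N\to0$. To see this, assume $\Delta(T)>0$. For a record with $n$ arrivals in distinct epochs, let $L_i^\tau$ be $\tau^{-n}$ times the probability of its pattern of epochs given $X=i$. Set $L_i^\tau=0$ on all other records. These are probability densities, and convergence of Riemann sums gives $L_i^\tau\to L_i$ almost everywhere. By Scheffé's lemma, the posterior converges in distribution. The cost then converges, since $g$ is bounded and is continuous at the two limiting values (for small $\delta$, if $\pi=1/2$).

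## V. Conclusion

For two pure states, the Bhattacharyya bound already contains its own achievability proof: any backward channel with the correct mean that meets the bound is produced by a measurement. Both parts of the theorem of [1] then reduce to choosing two or three weights.

Like [1], we do not determine the optimum for a general concave-admissible objective when the prior is too skewed. We also do not treat mixed states or more than two hypotheses.

## Appendix: Relative Convexity of Rényi Entropies

The argument below is of a kind familiar from total positivity [18].

*Proof of Theorem 1.* If $\beta=0$, then $h_0=\mathbb 1\{h_\alpha>0\}$, which is a concave non-decreasing function of $h_\alpha$.

Let $\beta>0$. By symmetry and continuity it suffices to consider $p=1/(1+e^{2x})$ with $x>0$. For $\alpha\notin\{1,\infty\}$,

$$h_\alpha=\frac{\log(2\cosh\alpha x)-\alpha\log(2\cosh x)}{1-\alpha},\qquad -\frac{dh_\alpha}{dx}=\frac{\alpha}{\alpha-1}\,(\tanh\alpha x-\tanh x).$$

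Let $I_\alpha$ be the interval between $1$ and $\alpha$, and let $\mu_\alpha$ be $\alpha/|\alpha-1|$ times Lebesgue measure on $I_\alpha$. Then

$$-\frac{dh_\alpha}{dx}=xK_\alpha(x),\qquad K_\alpha(x)=\int\operatorname{sech}^2(vx)\,d\mu_\alpha(v)>0 .$$

The same formula holds for $h_1=\log(2\cosh x)-x\tanh x$, with $\mu_1$ the unit mass at $1$. It also holds for $h_\infty=\log(2\cosh x)-x$, with $\mu_\infty$ Lebesgue measure on $[1,\infty)$.

Differentiating under the integral,

$$-\frac{K_\alpha'(x)}{K_\alpha(x)}=\frac{\int 2v\tanh(vx)\operatorname{sech}^2(vx)\,d\mu_\alpha(v)}{\int\operatorname{sech}^2(vx)\,d\mu_\alpha(v)} .$$

This is the average over $I_\alpha$ of the increasing function $v\mapsto2v\tanh(vx)$, with a weight $\operatorname{sech}^2(vx)$ that does not depend on $\alpha$. Moving either endpoint of the interval to the right can only raise such an average, and both endpoints of $I_\alpha$ are non-decreasing in $\alpha$. Hence $K_\beta/K_\alpha$ is non-decreasing in $x$ whenever $\beta\le\alpha$.

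This ratio is the slope $dh_\beta/dh_\alpha$, and $h_\alpha$ is strictly decreasing in $x$. The slope is therefore positive and non-increasing as a function of $h_\alpha$. ∎

*Proof of Corollary 1.* The entropy $h_{1/2}=\log(1+2b)$ is concave and increasing in $b$. Theorem 1 extends concave-admissibility to all smaller orders.

Next, $b=1/(2\cosh x)$ gives $dh_1/db=2x/\sinh x$. This slope is positive, and both it and $b$ decrease with $x$. So $h_1$ is convex and increasing in $b$. For $\alpha\ge1$, the proof above shows that $h_1$ is a concave, strictly increasing function of $h_\alpha$. Inverting it shows that $h_\alpha$ is convex and increasing in $h_1$, and hence in $b$. ∎
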